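# A Simpler Proof of the PAC-Bayesian Domain Adaptation Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Germain, Habrard, Laviolette and Morvant bound the target risk of a Gibbs classifier by the target disagreement plus a divergence-weighted power of the source joint error. We prove this bound, with the same constant and for every exponent, by averaging one tangent line of $u\mapsto u^q$. The proof quotes no integral inequality. We also obtain the associated generalization bound from a single exponential moment, with no union bound and a smaller complexity term.

## 1 Introduction

In *domain adaptation* (DA), the labels come from a source distribution, while the classifier is judged on a target distribution. The classical guarantees [5, 6] add a divergence between the domains to the source risk. For weighted majority votes, Germain et al. [1] found a guarantee in which the divergence is instead a multiplicative factor. They later extended it to targets that leave the source support [2, 3].

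Their proof rests on Hölder's inequality, as does the closely related lemma of Mansour et al. [7, Lemma 1]. The underlying change of measure can also be deduced from the data processing inequality [8, 9, 10]. Both routes delegate the main step to a general theorem.

In this paper, we carry out that step directly, in one display. The ingredients are classical. The fraction of erring voters comes from Lacasse et al. [11], and averaging a tangent line is the textbook way to prove Jensen's inequality, which in turn underlies data processing. Our contribution is a shorter complete path to the DA bound and to its PAC-Bayesian counterpart.

## 2 Domain Adaptation Setting and the Previous Proofs

**Notations.** Let $\mathcal S$ and $\mathcal T$ be the source and target distributions on $\mathbf X\times\{-1,1\}$. Let $\mathcal H$ be a set of voters $h:\mathbf X\to\{-1,1\}$, with $h(\mathbf x)$ jointly measurable. For a distribution $\rho$ on $\mathcal H$ and a domain $\mathcal D$, draw $(\mathbf x,y)\sim\mathcal D$ and $h,h'\sim\rho$ independently. The *Gibbs risk*, the *disagreement* and the *joint error* are

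$$
\mathbf R_{\mathcal D}(G_\rho)=\Pr\big(h(\mathbf x)\ne y\big),\qquad
\mathbf d_{\mathcal D_{\mathbf X}}(\rho)=\Pr\big(h(\mathbf x)\ne h'(\mathbf x)\big),\qquad
\mathbf e_{\mathcal D}(\rho)=\Pr\big(h(\mathbf x)\ne y,\ h'(\mathbf x)\ne y\big).
$$

Let $r$ be the density ratio of $\mathcal T$ to $\mathcal S$. Precisely, for some set $N$ with $\mathcal S(N)=0$, the restriction of $\mathcal T$ to the complement of $N$ has density $r$ with respect to $\mathcal S$. Define

$$
\beta_q=\big(\mathbf E_{\mathcal S}\,r^q\big)^{1/q},\qquad
\beta_\infty=\operatorname*{ess\,sup}_{\mathcal S}\,r,\qquad
\eta=\sup_{h\in\mathcal H}\ \mathcal T\big(N\cap\{h(\mathbf x)\ne y\}\big).
$$

In [1], the ratio is taken to exist everywhere, so that $\eta=0$. In [2], $N$ is the complement of the source support. We use the convention $\infty\cdot0=0$.

Given independent i.i.d. samples $S\sim(\mathcal S)^{m_s}$ and $T\sim(\mathcal T_{\mathbf X})^{m_t}$, we write $\widehat{\mathbf e}_S(\rho)$ and $\widehat{\mathbf d}_T(\rho)$ for the empirical joint error and disagreement.

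**The Previous Analysis.** The main theorem of [1] is the case $\eta=0$ of the following statement.

**Theorem 1** (Germain et al. [1, Th. 3], [2, Th. 3])**.** *For any domains $\mathcal S$ and $\mathcal T$, any set of voters $\mathcal H$ and any $q\in(1,\infty]$,*

$$
\forall\rho\text{ on }\mathcal H,\qquad
\mathbf R_{\mathcal T}(G_\rho)\ \le\ \tfrac12\,\mathbf d_{\mathcal T_{\mathbf X}}(\rho)+\beta_q\,\big[\mathbf e_{\mathcal S}(\rho)\big]^{1-\frac1q}+\eta .
$$

The published proof splits the risk into disagreement and joint error. It then applies Hölder's inequality over examples and pairs of voters, and removes the conjugate exponent from a product of indicators.

The case $q=\infty$ leads to a generalization bound, which we state in the form given in [2].¹

**Theorem 2** (Germain et al. [2, Th. 6])**.** *Let $\pi$ be a prior on $\mathcal H$, let $\delta\in(0,1]$ and $a,c>0$, and suppose that $b=\beta_\infty$ is finite. Put $b'=\frac{ab}{1-e^{-a}}$ and $c'=\frac{c}{1-e^{-c}}$. With probability at least $1-\delta$ over $(S,T)$, every $\rho$ on $\mathcal H$ satisfies*

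$$
\mathbf R_{\mathcal T}(G_\rho)\le \tfrac{c'}2\,\widehat{\mathbf d}_T(\rho)+b'\,\widehat{\mathbf e}_S(\rho)+\eta+\Big(\frac{c'}{m_tc}+\frac{b'}{m_sa}\Big)\Big(2\,\mathrm{KL}(\rho\|\pi)+\ln\tfrac2\delta\Big).
$$

Its published proof applies a PAC-Bayesian theorem of Catoni [12] to paired voters, once for each domain, and joins the two conclusions by a union bound.

> ¹ The version printed as [1, Th. 5] has two misprints: $1-e^{a}$ for $1-e^{-a}$, and $b'/(ba)$ for $b'/a$. The second one matters even when the sign is corrected. Take a single voter, and let $\mathcal T$ be concentrated on an example that it misclassifies. Let $\mathcal S$ give mass $1/100$ to this example and the rest to a correctly classified one. For $m_s=m_t=10$, $a=c=1$ and $\delta=\frac12$, the printed bound is below $0.44$ with probability at least $0.9$, whereas the target risk is $1$.

## 3 A Direct Proof of the Domain Adaptation Bound

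The only analytic fact we need is that $u^q$ lies above its tangents. For $1<q<\infty$ and $u,t\ge0$, since $s^{q-1}$ increases with $s$,

$$
u^q\ =\ t^q+\int_t^u q\,s^{q-1}\,ds\ \ge\ t^q+q\,t^{q-1}(u-t). \tag{1}
$$

We choose the point of tangency so that the linear term averages to zero.

*Proof of Theorem 1.* Let $W(\mathbf x,y)=\Pr_{h\sim\rho}(h(\mathbf x)\ne y)$. On a given example, two independent voters both err with probability $W^2$, and disagree with probability $2W(1-W)$. Hence

$$
\mathbf R_{\mathcal T}(G_\rho)-\tfrac12\,\mathbf d_{\mathcal T_{\mathbf X}}(\rho)\ =\ \mathbf E_{\mathcal T}\,W^2\ \le\ \mathbf E_{\mathcal S}\big[rW^2\big]+\eta, \tag{2}
$$

because $N$ contributes at most $\mathbf E_{\mathcal T}[W\mathbf 1_N]\le\eta$.

Let $\varepsilon=\mathbf e_{\mathcal S}(\rho)=\mathbf E_{\mathcal S}W^2$. If $\varepsilon=0$, then $\mathbf E_{\mathcal S}[rW^2]=0$ and we are done. Otherwise, define $t$ by $\mathbf E_{\mathcal S}[rW^2]=t\varepsilon$, that is, $\mathbf E_{\mathcal S}[W^2(r-t)]=0$. For finite $q$, using $W\le1$ and then Eq. (1),

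$$
\beta_q^{\,q}\ \ge\ \mathbf E_{\mathcal S}\big[W^2r^q\big]\ \ge\ \mathbf E_{\mathcal S}\Big[W^2\big(t^q+q\,t^{q-1}(r-t)\big)\Big]\ =\ t^q\varepsilon. \tag{3}
$$

Thus $t\varepsilon\le\beta_q\,\varepsilon^{1-1/q}$. For $q=\infty$, the same conclusion follows from $r\le\beta_\infty$. Substitute it into Eq. (2). $\square$

**Comparison with the Previous Proofs.** If Hölder's inequality is granted for free, the proof in [1] is also only a few lines long, and we claim no great saving in length over it. The saving is in what must be proved to make the argument complete.

- The Hölder route needs Young's inequality, the normalization of two functions in conjugate norms, and the removal of the conjugate exponent afterwards.
- The data processing route [9, Lemma 1] needs a binary channel and the data processing theorem, whose proof applies convexity to both outputs of the channel. One of the two resulting terms is then discarded.
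- Eq. (3) is the convexity step for the one term that is kept, done directly. It averages two pointwise inequalities, with no conjugate exponent, auxiliary distribution or parameter to optimize.

The remaining input, Eq. (1), is itself a consequence of the theorem. Take a single voter that always errs, let $\mathcal S$ be uniform on two examples, and let $\mathcal T$ give them masses proportional to $u$ and $v$. Then Theorem 1 reads

$$
\Big(\frac{u+v}{2}\Big)^q\le\frac{u^q+v^q}{2}.
$$

By continuity, this is the convexity of $u^q$, which is Eq. (1). So every proof of Theorem 1 establishes the one analytic fact that ours uses. (See [13] for the classical equivalences among such inequalities.)

**PAC-Bayesian Generalization Bound.** Theorem 2 also has a direct proof, which yields a stronger statement. We use Catoni's exponential moment [12] and the usual change of measure from prior to posterior [14], but only once, for both samples together. Combining source and target terms into one loss on paired voters already appears in [4], for a different DA bound.

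**Theorem 3.** *In the setting of Theorem 2, let*

$$
\kappa=\max\Big\{\frac{c'}{2m_tc},\ \frac{b'}{m_sa}\Big\}.
$$

*With probability at least $1-\delta$ over $(S,T)$, every $\rho$ on $\mathcal H$ satisfies*

$$
\mathbf R_{\mathcal T}(G_\rho)\le \tfrac{c'}2\,\widehat{\mathbf d}_T(\rho)+b'\,\widehat{\mathbf e}_S(\rho)+\eta+\kappa\Big(2\,\mathrm{KL}(\rho\|\pi)+\ln\tfrac1\delta\Big).
$$

*Proof.* Fix a pair $(h,h')$. Let $d$ and $\hat d$ be its true and empirical target disagreement, and let $j$ and $\hat\jmath$ be its true and empirical source joint error. Put

$$
Z(h,h')=\tfrac12\big(d-c'\hat d\,\big)+\big(b\,j-b'\hat\jmath\,\big).
$$

Then $Z/\kappa$ is a sum of $m_t+m_s$ independent terms, one for each example. Each term has the form $\theta U$, where

$$
U=(1-e^{-\gamma})\,p-\gamma\,\xi
$$

and $\xi$ is a Bernoulli variable of mean $p$. For target examples, $(\gamma,p,\theta)=\big(c,\,d,\,\frac{c'}{2m_tc\kappa}\big)$. For source examples, $(\gamma,p,\theta)=\big(a,\,j,\,\frac{b'}{m_sa\kappa}\big)$. In both cases $\theta\in[0,1]$.

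With $v=(1-e^{-\gamma})p$, we have $\mathbf E\,e^U=e^v(1-v)\le1$. Since $e^{\theta U}\le1-\theta+\theta e^U$, also $\mathbf E\,e^{\theta U}\le1$. Multiplying over the examples gives $\mathbf E_{S,T}\,e^{Z/\kappa}\le1$. Average this over $(h,h')\sim\pi^2$ and apply Markov's inequality: with probability at least $1-\delta$,

$$
\mathbf E_{\pi^2}\,e^{Z/\kappa}\ \le\ 1/\delta. \tag{4}
$$

Assume Eq. (4). We may suppose that $\mathrm{KL}(\rho\|\pi)$ is finite. Let $f=d\rho/d\pi$ and

$$
F=Z/\kappa-\ln f(h)-\ln f(h')-\ln\tfrac1\delta .
$$

From $1+F\le e^F$ we get

$$
1+\mathbf E_{\rho^2}F\ \le\ \mathbf E_{\rho^2}\,e^F\ \le\ \delta\,\mathbf E_{\pi^2}\,e^{Z/\kappa}\ \le\ 1 .
$$

Therefore $\mathbf E_{\rho^2}Z\le\kappa\big(2\,\mathrm{KL}(\rho\|\pi)+\ln\frac1\delta\big)$. Finally, Theorem 1 with $q=\infty$ gives

$$
\mathbf R_{\mathcal T}(G_\rho)-\tfrac{c'}2\,\widehat{\mathbf d}_T(\rho)-b'\,\widehat{\mathbf e}_S(\rho)-\eta\ \le\ \mathbf E_{\rho^2}Z. \qquad\square
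$$

Theorem 3 implies Theorem 2: the sum of the two coefficients becomes a maximum, the first coefficient is halved, and $\ln\frac2\delta$ becomes $\ln\frac1\delta$.

The independence of $S$ from $T$ is needed only for the maximum. Without it, take $\kappa$ to be the sum of the two entries of the maximum. Then $Z/\kappa$ is a convex combination of a target sum and a source sum of terms $U$. The convexity of the exponential again gives $\mathbf E\,e^{Z/\kappa}\le1$, and the resulting bound still implies Theorem 2.

**The Algorithm.** Minimizing the bound of Theorem 3 over $\rho$ is the same as minimizing

$$
C\,\widehat{\mathbf d}_T(\rho)+B\,\widehat{\mathbf e}_S(\rho)+\mathrm{KL}(\rho\|\pi),\qquad C=\frac{c'}{4\kappa},\quad B=\frac{b'}{2\kappa}.
$$

This is the trade-off that the DALC algorithm of [1] specializes to linear classifiers, so the sharper guarantee applies to that algorithm without modifying it.
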